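# On the Number of Strong Stackelberg Equilibria Needed to Compute Inducible and Robust Equilibria of Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Under scheduling constraints, a defender may be unable to approach the utility promised by a *strong Stackelberg equilibrium* (SSE). The best utility she can approach is that of an *inducible Stackelberg equilibrium* (ISE). For games with $n$ targets and one attacker type, Guo et al. (2019) reduced the computation of an ISE to up to $2n$ exact SSE computations. We show that one SSE computation on the same schedules, followed by one linear program, gives an exact ISE. The reduction applies to Bayesian games with any number of explicitly listed attacker types, preserves additive and multiplicative approximation guarantees, and has a one-call converse. We then consider a single attacker type who may choose any target less than $\delta$ from optimal. The resulting robust equilibrium is NP-hard to compute in normal-form games. In security games with arbitrary schedules, we compute it exactly with $O(n\log(nM))$ SSE calls, where the payoffs and $\delta>0$ are integers bounded by $M$. Any deterministic algorithm that sees the schedules only through single-type SSE calls needs $\Omega(n)$ of them.

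## 1 Introduction

Algorithms for Stackelberg security games usually compute an SSE, in which the attacker resolves ties in the defender's favor (Kiekintveld et al. 2009; Jain et al. 2010). Guo et al. (2019) showed that scheduling constraints can put this outcome out of reach of every nearby strategy. Building on von Stengel and Zamir (2010), they proposed the ISE as a replacement. Their main computational result (Theorem 9 there) is a polynomial-time reduction from computing an ISE to computing an SSE on the same class of schedules.

That reduction tests each target for inducibility and then optimizes for each target that passes. It makes up to $2n$ calls to an exact solver, with payoffs of $O(n^2\log(nM))$ bits. With $K$ attacker types, the same approach faces $n^K$ response profiles, and Guo et al. left Bayesian and generic games for future work. The ISE also assumes that the attacker reacts to arbitrarily small payoff differences.

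This paper makes the following contributions, for arbitrary schedules and rational data.

1. We compute an exact ISE with **one** SSE call and one linear program, for any number of attacker types. An approximate SSE solver gives an approximate ISE with the same guarantee (Theorem 6). For one type, the query payoffs have $O(n\log(nM))$ bits (Proposition 8).
2. We prove the converse: one ISE call gives an SSE, again preserving approximation (Theorem 7).
3. For one attacker type, we extend the reducibility to the $\delta$-robust Stackelberg equilibrium ($\delta$-RSE) of Gan et al. (2023), whose value tends to the ISE value as $\delta\downarrow0$. For every $\delta>0$, an exact $\delta$-RSE takes polynomial time and $O(n\log(nM))$ SSE calls, where $M$ bounds the payoffs and $\delta$ after scaling to integers (Theorem 13).
4. We show that deterministic black-box reductions for the $\delta$-RSE need at least $(n-2)/2$ single-type SSE calls in the worst case (Theorem 14). In this model, the previous bound is tight up to the factor $\log(nM)$.

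#### Other Related Works

Our one-call reduction subtracts a small multiple of the defender's payoff from the attacker's. This perturbation is due to Molodtsov (1976) and was developed by Loridan and Morgan (1996), who approximate weak Stackelberg problems by sequences of strong ones. We add that one perturbation of polynomial bit length works for all schedule sets, and that an exact equilibrium can be recovered on the support of the answer. Zeng (2020) and Henke et al. (2025) give exact optimistic reformulations of pessimistic bilevel programs. These add variables and constraints, so they do not produce security games on the given schedules. Xu (2016) relates the single-type SSE to the defender's best-response problem through the ellipsoid method.

Pita et al. (2009) handle near-optimal attackers by mixed-integer programming. For normal-form games, Gan et al. (2023) prove that computing a $\delta$-RSE is NP-hard, and give an exponential-time exact algorithm and a quasi-polynomial approximation scheme. Kiekintveld, Islam, and Kreinovich (2013) approximate the related interval-uncertainty problem without schedules; see also Nguyen, Jiang, and Tambe (2014). From this line we take the idea of fixing the defender's value and requiring every target to be either safe or unattractive. We know of no earlier exact polynomial-time reduction from $\delta$-RSE to SSE in security games. One step of ours is a version of the maximum-finding bound of Gao et al. (1993).

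## 2 Preliminaries

### 2.1 Bayesian Security Games with Arbitrary Schedules

There is a set $T$ of $n\ge2$ targets and a nonempty set $J\subseteq\{0,1\}^T$ of joint schedules. A defender strategy is a distribution $x\in\mathcal X=\Delta(J)$, with coverage vector $c(x)=\sum_j x_j\,j$. The attacker has type $k\in\{1,\dots,K\}$ with probability $p_k>0$. When type $k$ attacks $t$, the attacker and the defender receive
$$u^k_t(x)=\bar u^k_t-a^k_t\,c_t(x),\qquad d^k_t(x)=\bar d^k_t+b^k_t\,c_t(x),$$
with slopes $a^k_t,b^k_t>0$. We omit $k$ when $K=1$.

For positive integers $M$ and $D$, a game is *$(M,D)$-bounded* if:

- all slopes are integers;
- all covered and uncovered payoffs lie in $[-M,M]$;
- these payoffs and all $p_k$ are multiples of $1/D$.

Scaling the payoffs puts any rational game in this form, with $\log M$ and $\log D$ polynomial in the input length.

### 2.2 Stackelberg Equilibria and Tie-Breaking Rules

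Let $\Gamma_k(x)=\arg\max_t u^k_t(x)$ and $\Gamma(x)=\prod_k\Gamma_k(x)$. For a profile $\tau\in T^K$, let $F_\tau(x)=\sum_k p_k\,d^k_{\tau_k}(x)$. The defender's utilities under favorable and adverse tie-breaking are
$$S(x)=\max_{\tau\in\Gamma(x)}F_\tau(x),\qquad W(x)=\min_{\tau\in\Gamma(x)}F_\tau(x).$$

**Definition 1 (Utility Guarantee; Guo et al. 2019).** The utility guarantee of $x$ is $U^I(x)=\limsup_{x'\to x}W(x')$, where $x'=x$ is allowed.

Write $V^S=\max_xS(x)$ and $V^I=\max_xU^I(x)=\sup_xW(x)$.

**Definition 2 (SSE and ISE).** Let $0<\alpha\le1$ and $\beta\ge0$. A pair $\langle x,\tau\rangle$ with $\tau\in\Gamma(x)$ is

- an *$(\alpha,\beta)$-SSE* if $F_\tau(x)\ge\alpha V^S-\beta$;
- an *$(\alpha,\beta)$-ISE* if $U^I(x)\ge F_\tau(x)\ge\alpha V^I-\beta$.

For $(\alpha,\beta)=(1,0)$ we say SSE and ISE.

For $K=1$, this gives the same defender strategies and utilities as the definition of Guo et al. They also prescribe which of several equally good targets is named, and Section 5.2 meets that requirement.

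An *oracle* for $J$ receives payoffs and a prior, and returns an equilibrium whose strategy is a list of joint schedules with rational probabilities. Polynomial time means polynomial in the input and the oracle's answers. Our reductions are *black-box*: they learn about $J$ only from these answers.

### 2.3 Bit Lengths

Fix an $(M,D)$-bounded game and put
$$H=\big(4M(n+2)\big)^{n+2},\qquad Q=D^2H.$$
For $J'\subseteq J$, call a bounded polyhedron in $\Delta(J')\times\mathbb R$ *admissible* if it is defined by inequalities $g\cdot c(x)+g_0z\ge\gamma$ with
$$g\in\mathbb Z^n,\qquad |g\cdot j|\le4M\ \ \forall j\in J,\qquad g_0\in\{-1,0,1\},\qquad\gamma\in\tfrac1D\mathbb Z .$$
Subsets of $\Delta(J')$ are included by setting $z=0$. Slopes are at most $2M$, so every comparison of two utilities has this form.

**Lemma 3.** *For each vertex $(x,z)$ of an admissible polytope, there is a positive integer $q\le Q$ such that $z$ and all $u^k_t(x)$, $d^k_t(x)$ and $F_\tau(x)$ are multiples of $1/q$.*

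The proof is in the appendix. We often use that distinct rationals with denominators at most $q_1$ and $q_2$ differ by at least $1/(q_1q_2)$.

## 3 Motivating Example

Take two targets, one resource that covers at most one of them, and two equally likely types. Let $u^k_t=1-c_t$. Let $d^k_t=c_t+4$ if $t=k$, and $d^k_t=c_t$ otherwise.

The SSE has coverage $(1/2,1/2)$, sends type $k$ to target $k$, and has value $9/2$. Each target is the unique best response of each type to some strategy, so testing targets for inducibility removes nothing. Yet both types attack the same target whenever $c_1\ne c_2$, and $V^I=5/2$.

Now give the attacker the payoffs $u^k_t-\varepsilon d^k_t$, for a small $\varepsilon>0$. Type 1 is willing to attack target 1 only if $c_2-c_1\ge4\varepsilon/(1+\varepsilon)$, and symmetrically for type 2. The profile that cannot be induced has disappeared. Up to symmetry, the new SSE has $c_1=\frac12-\frac{2\varepsilon}{1+\varepsilon}$, with both types attacking target 1. Re-optimizing for this profile in the original game gives the value $5/2$ exactly. We show next that this procedure always works.

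## 4 ISE vs. SSE

For $y\in\mathcal X$, fix a profile $\tau=\tau(y)$ in which each $\tau_k$ minimizes $d^k_t(y)$ over $t\in\Gamma_k(y)$. Thus $F_\tau(y)=W(y)$. For $\operatorname{supp}y\subseteq J'\subseteq J$, let $R(y,J')$ be the set of $x\in\Delta(J')$ with
$$
\begin{aligned}
u^k_{\tau_k}(x)&\ge u^k_t(x)&&\forall k,\ \forall t\in T,\\
d^k_{\tau_k}(x)&\le d^k_t(x)&&\forall k,\ \forall t\in\Gamma_k(y).
\end{aligned}\tag{1}
$$
This polytope is admissible and contains $y$.

**Lemma 4.** *Let $x\in R(y,J')$, $\tau=\tau(y)$ and $x_\lambda=(1-\lambda)x+\lambda y$.*

*(i) $W(x_\lambda)=F_\tau(x_\lambda)$ for all $\lambda\in(0,1]$. Hence $U^I(x)\ge F_\tau(x)$.*

*(ii) For some $y$, the maximum of $F_{\tau(y)}$ over $R(y,J)$ equals $V^I$. Hence $V^I$ has denominator at most $Q$.*

*Proof.* (i) The point $x_\lambda$ satisfies (1), so $\tau\in\Gamma(x_\lambda)$. For $t\notin\Gamma_k(y)$, the difference $u^k_{\tau_k}-u^k_t$ is nonnegative at $x$ and positive at $y$. Therefore $\Gamma_k(x_\lambda)\subseteq\Gamma_k(y)$. By the second line of (1), $\tau_k$ is a worst member of $\Gamma_k(x_\lambda)$ for the defender. This gives the equality, and letting $\lambda\to0$ gives the inequality.

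(ii) By (i), the maximum in question lies between $W(y)$ and $V^I$. It depends only on $\tau(y)$ and $\Gamma(y)$, so it takes finitely many values. Since $\sup_yW(y)=V^I$, one of these values is $V^I$. Lemma 3 bounds its denominator. ∎

For $\varepsilon>-1/(2M)$, let $G_\varepsilon$ be the game $G$ with attacker payoffs $u^k_t-\varepsilon d^k_t$. The new slopes $a^k_t+\varepsilon b^k_t$ are positive. So $G_\varepsilon$ is a security game with the same targets, schedules, prior and defender payoffs. A subscript $\varepsilon$ refers to this game.

**Lemma 5.** *(i) For all $\varepsilon>0$ and $x\in\mathcal X$, $S_\varepsilon(x)\le W(x)$.*

*(ii) If $0<\varepsilon\le1/(2MQ)$, then $V^S_\varepsilon\ge V^I-4M^2Q\varepsilon$.*

*Proof.* (i) Let $s$ be a best response of type $k$ to $x$ in $G_\varepsilon$, and let $t\in\Gamma_k(x)$. Then
$$\varepsilon\big(d^k_t(x)-d^k_s(x)\big)\ge u^k_t(x)-u^k_s(x)\ge0 .$$
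So $d^k_s(x)\le d^k_t(x)$. Averaging over the types proves (i).

(ii) Take $y$ from Lemma 4(ii), put $\tau=\tau(y)$, and choose $x^*\in R(y,J)$ with $F_\tau(x^*)=V^I$. Consider the admissible polytope
$$\big\{(x,z):\ x\in R(y,J),\ \ 0\le z\le1,\ \ u^k_{\tau_k}(x)-u^k_t(x)\ge z\ \ \forall k,\ \forall t\notin\Gamma_k(y)\big\}.$$
It contains a point with $x=y$ and $z>0$. By Lemma 3, it has a vertex $(y',z)$ with $z\ge1/Q$.

Put $\lambda=2MQ\varepsilon\le1$ and $x'=(1-\lambda)x^*+\lambda y'\in R(y,J)$. We claim that each $\tau_k$ is a best response to $x'$ in $G_\varepsilon$. Against $t\in\Gamma_k(y)$, this follows from the two lines of (1). Against $t\notin\Gamma_k(y)$, it follows from
$$u^k_{\tau_k}(x')-u^k_t(x')\ge\lambda/Q=2M\varepsilon\ge\varepsilon\big(d^k_{\tau_k}(x')-d^k_t(x')\big).$$
Hence $V^S_\varepsilon\ge F_\tau(x')\ge V^I-2M\lambda$. ∎

## 5 Computing an ISE

### 5.1 One-Call Reductions to and from Computing an SSE

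Let $\alpha$ and $\beta$ be rational. Enlarge $D$, if necessary, so that both are multiples of $1/D$. Set
$$\varepsilon=\frac1{8M^2DQ^3},\qquad\text{so that}\qquad4M^2Q\varepsilon=\frac1{2DQ^2}.$$
This number does not depend on $J$. The payoffs of $G_{\pm\varepsilon}$ have $O(n\log(nM)+\log D)$ bits.

**Theorem 6.** *Let $G$ be an $(M,D)$-bounded security game with arbitrary schedules and any number of types. From any $(\alpha,\beta)$-SSE $\langle y,\sigma\rangle$ of $G_\varepsilon$, one linear program of polynomial size gives an $(\alpha,\beta)$-ISE $\langle x,\tau\rangle$ of $G$ with $\operatorname{supp}x\subseteq\operatorname{supp}y$. Moreover,*
$$W\big((1-\lambda)x+\lambda y\big)\ge F_\tau(x)-2M\lambda\qquad\forall\lambda\in(0,1].$$
*In particular, one exact SSE call gives an exact ISE, together with a direction of deviation that induces its value.*

*Proof.* Compute $\Gamma_k(y)$ for each $k$, and $\tau=\tau(y)$, in the original game. Let $x$ maximize $F_\tau$ over $R(y,\operatorname{supp}y)$. This program has $|\operatorname{supp}y|$ variables and at most $2nK$ constraints besides those of the simplex.

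Put $\theta=\alpha V^I-\beta$. Since $y$ is feasible, Lemma 5 gives
$$F_\tau(x)\ge W(y)\ge S_\varepsilon(y)\ge\alpha V^S_\varepsilon-\beta\ge\theta-\frac1{2DQ^2}.$$
By Lemma 3, the optimum $F_\tau(x)$ has denominator at most $Q$. By Lemma 4(ii), $\theta$ has denominator at most $DQ$. If the two numbers differ, they differ by at least $1/(DQ^2)$. Therefore $F_\tau(x)\ge\theta$.

By (1), $\tau\in\Gamma(x)$. Lemma 4(i) gives $U^I(x)\ge F_\tau(x)$. It also gives the displayed bound on $W$, because $F_\tau$ is affine with values in $[-M,M]$. ∎

Reversing the sign of the perturbation reverses the reduction.

**Theorem 7.** *In the same setting, from any $(\alpha,\beta)$-ISE $\langle y,\sigma\rangle$ of $G_{-\varepsilon}$, one linear program of polynomial size gives an $(\alpha,\beta)$-SSE of $G$.*

*Proof.* For some profile $\tau$, the value $V^S$ is attained by $F_\tau$ at a vertex $x^\circ$ of the admissible polytope $\{x:\tau\in\Gamma(x)\}$. By Lemma 3, $V^S$ has denominator at most $Q$, and unequal attacker utilities at $x^\circ$ differ by at least $1/Q>2M\varepsilon$. So the best responses of type $k$ to $x^\circ$ in $G_{-\varepsilon}$ are exactly the members of $\Gamma_k(x^\circ)$ that are best for the defender. Thus $V^I_{-\varepsilon}\ge W_{-\varepsilon}(x^\circ)=V^S$, and
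$$F_\sigma(y)\ge\theta:=\alpha V^S-\beta .$$

Since $\sigma$ is a best response to $y$ in $G_{-\varepsilon}$, the point $(y,2M\varepsilon)$ lies in the admissible polytope
$$\big\{(x,z):\ x\in\Delta(\operatorname{supp}y),\ \ 0\le z\le1,\ \ u^k_{\sigma_k}(x)+z\ge u^k_t(x)\ \ \forall k,t\big\}.$$
Write this point as a convex combination of vertices. Every vertex with $z>0$ has $z\ge1/Q$, so these vertices have total weight $\mu\le2MQ\varepsilon<1$. Some vertex with $z=0$ therefore has
$$F_\sigma\ge F_\sigma(y)-2M\mu\ge\theta-\frac1{2DQ^2}.$$

Now maximize $F_\sigma$ over $\{x\in\Delta(\operatorname{supp}y):\sigma\in\Gamma(x)\}$. This program is feasible, and its optimum is at least $\theta-1/(2DQ^2)$. The optimum has denominator at most $Q$, and $\theta$ has denominator at most $DQ$. So the optimum is at least $\theta$. ∎

Consequently, for any class of schedules and any restriction on the number of types, an $(\alpha,\beta)$-ISE can be computed in polynomial time if and only if an $(\alpha,\beta)$-SSE can.

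*Remark.* Theorems 6 and 7 also hold for Bayesian normal-form Stackelberg games with integer payoffs in $[-M,M]$. Take $J$ to be the unit vectors indexed by the leader's actions, and let $n$ in Section 2.3 be their number. The proofs use only that utilities are affine in $c$ and that their comparisons are admissible.

### 5.2 Dealing with Identical Targets

Let $K=1$. Two targets are *identical* if they give the attacker the same utility at every $x\in\mathcal X$. An *element* is an equivalence class of identical targets, and an element $e$ is *inducible* if $\Gamma(x)=e$ for some $x$. Following von Stengel and Zamir, Guo et al. (2019, Eq. (4)) give the formula
$$U^I(x)=\max_{e\text{ inducible},\ e\subseteq\Gamma(x)}\ \min_{t\in e}d_t(x).\tag{2}$$
Their definition of an ISE asks that the named target attain the inner minimum for a maximizing element. One call achieves this as well.

**Proposition 8.** *Let $K=1$, with integer payoffs in $[-M,M]$. An ISE in the sense of Guo et al. can be computed in polynomial time with one SSE call on the same schedules, whose payoffs have $O(n\log(nM))$ bits.*

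*Proof.* The game is $(M,1)$-bounded, so $Q=H$. Number the targets $1,\dots,n$ and put $\eta=1/(4nMH^2)$. Let $G'$ have the same attacker payoffs, and defender payoffs $d'_t=d_t+\eta t$. Then $G'$ is $(M+1,1/\eta)$-bounded and has the same inducible elements. Its ISE value $V'$ satisfies $V^I\le V'\le V^I+\eta n$. Theorem 6 gives an ISE $\langle x,\tau\rangle$ of $G'$ with one call of the stated size. We show that this pair is the required ISE of $G$.

By (2) for $G'$, there are an inducible element $e\subseteq\Gamma(x)$ and a target $t\in e$ with
$$d'_t(x)=\min_{s\in e}d'_s(x)=V'=d'_\tau(x).$$
Let $u_e$ be the attacker's common utility on $e$. For $s\in e$, $d'_s$ is a strictly decreasing function of $u_s=u_e$. So $x$ minimizes $u_e$ over the admissible polytope $\{x':e\subseteq\Gamma(x')\}$, since otherwise (2) would give a guarantee above $V'$. This minimum is also attained at a vertex. By Lemma 3 for $G$, the numbers $u_e(x)$ and $d_s(x)$, $s\in e$, are multiples of $1/q$ for some $q\le H$.

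Since $u_\tau(x)=u_e(x)$, both $c_\tau(x)$ and $d_\tau(x)$ are multiples of $1/(a_\tau q)$. Hence so is $d_\tau(x)-d_t(x)=\eta(t-\tau)$. But $\eta n<1/(2MH)\le1/(a_\tau q)$, which forces $\tau=t\in e$.

Finally, $d_s(x)\ge V'-\eta n\ge V^I-\eta n$ for all $s\in e$, and $d_\tau(x)\le V'\le V^I+\eta n$. The numbers $d_s(x)$, $s\in e$, and $V^I$ have denominators at most $H$, while $\eta n<1/H^2$. Therefore $\min_{s\in e}d_s(x)=d_\tau(x)=V^I$. By (2), $U^I(x)=V^I$ and $e$ is a maximizing element. ∎

## 6 Computing a Robust Equilibrium

In this section $K=1$, the payoffs are integers in $[-M,M]$, and $\delta\in\{1,\dots,M\}$. Scaling puts any rational instance with $\delta>0$ in this form. Following Gan et al. (2023), define
$$\Gamma^\delta(x)=\{t:u_t(x)>\max_su_s(x)-\delta\},\qquad W^\delta(x)=\min_{t\in\Gamma^\delta(x)}d_t(x),\qquad V^\delta=\sup_xW^\delta(x).$$
A *$\delta$-RSE* is a maximizer of $W^\delta$ together with a target attaining the minimum. For fixed $x$ and small real $\delta>0$ we have $W^\delta(x)=W(x)$, so $V^\delta\uparrow V^I$ as $\delta\downarrow0$.

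There can be exponentially many sets $\Gamma^\delta(x)$. We show that only $2n$ configurations matter at each level of defender utility, and that one SSE call examines each of them.

### 6.1 A Polynomial-time Reduction to Computing an SSE

First, a sufficiently good strategy can be made exact.

**Lemma 9.** *The value $V^\delta$ is attained. Given $y$ with $W^\delta(y)>V^\delta-1/H^2$, one linear program over $\operatorname{supp}y$ gives a $\delta$-RSE.*

*Proof.* For $y\in\mathcal X$, $s\in\Gamma(y)$ and $\operatorname{supp}y\subseteq J'\subseteq J$, maximize $z$ subject to
$$x\in\Delta(J'),\quad z\ge-M,\quad u_t(x)\le u_s(x)-\delta\ \ \forall t\notin\Gamma^\delta(y),\quad d_t(x)\ge z\ \ \forall t\in\Gamma^\delta(y).$$
The feasible set is admissible and contains $(y,W^\delta(y))$. Every feasible point has $\Gamma^\delta(x)\subseteq\Gamma^\delta(y)$, and hence $W^\delta(x)\ge z$. So the optimum lies in $[W^\delta(y),V^\delta]$ and has denominator at most $H$.

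There are finitely many such programs, so one of them has optimum $V^\delta$. Thus $V^\delta$ is attained and has denominator at most $H$. For the given $y$ and $J'=\operatorname{supp}y$, the optimum is less than $1/H^2$ below $V^\delta$, so it equals $V^\delta$. ∎

Define the decreasing affine functions $\phi_t(w)=\bar u_t-a_t(w-\bar d_t)/b_t$. Then
$$d_t(x)\ge w\iff u_t(x)\le\phi_t(w).\tag{3}$$
For real $v$ and $w$, let $\pi(v,w)=(A,B,E)$ be the partition of $T$ given by
$$A=\{t:v\le\phi_t(w)\},\quad B=\{t:\phi_t(w)<v<\phi_t(w)+\delta\},\quad E=\{t:\phi_t(w)+\delta\le v\}.$$
Let $\Pi(w)$ be the set of partitions $\pi(v,w)$, $v\in\mathbb R$, with $A\ne\emptyset$. As $v$ grows, each target moves from $A$ to $B$ and then to $E$. This gives at most $2n+1$ partitions, and the last has $A=\emptyset$. So $|\Pi(w)|\le2n$. The set $\Pi(w)$ depends only on the order, including ties, of the $2n$ numbers $\phi_t(w)$ and $\phi_t(w)+\delta$.

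Let $\pi=(A,B,E)$ be any partition of $T$. We say that $x$ *realizes* $(\pi,w)$ if, with $v=\max_tu_t(x)$:

- $u_s(x)=v$ for some $s\in A$, and $v\le\phi_t(w)$ for all $t\in A$;
- $d_t(x)\ge w$ for all $t\in B$;
- $u_t(x)\le v-\delta$ for all $t\in E$.

A strategy that realizes $(\pi,w)$ also realizes $(\pi,w')$ for every $w'\le w$.

**Lemma 10.** *If $W^\delta(x)\ge w$, then $x$ realizes $(\pi,w)$ for some $\pi\in\Pi(w)$.*

*Proof.* Let $v=\max_tu_t(x)$ and $\pi=\pi(v,w)$. Any $s\in\Gamma(x)$ has $d_s(x)\ge w$, so $s\in A$ by (3). Every target $t$ either has $d_t(x)\ge w$ or lies outside $\Gamma^\delta(x)$. Hence
$$u_t(x)\le\max\{\phi_t(w),\,v-\delta\}.$$
This maximum equals $\phi_t(w)$ on $B$ and $v-\delta$ on $E$. Together with (3), this gives the three conditions. ∎

Put $\rho=1/(4H^2)$ and $\Lambda=2M/\rho$. The procedure $\mathrm{Test}(\pi,w)$ requests an SSE of the following security game on $J$.

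| Target | Attacker payoff $\hat u_t$ | Defender payoff $\hat d_t$ |
|---|---|---|
| $t\in A$ | $u_t$ | $-u_t$ |
| $t\in B$ | $-M+\Lambda(w-d_t)$ | $c_t-M-2$ |
| $t\in E$ | $u_t+\delta$ | $c_t-M-2$ |

All slopes have the required strict signs. The test *passes* if the returned strategy $y$ satisfies $W^\delta(y)\ge w-\rho$ in the original game, and *fails* otherwise.

**Lemma 11.** *If some strategy realizes $(\pi,w)$, then $\mathrm{Test}(\pi,w)$ passes, whichever SSE is returned.*

*Proof.* Let $x$ realize $(\pi,w)$, and let $v=\max_tu_t(x)\in[-M,M]$. Then $\hat u_t(x)\le v$ for every $t$, with equality at some target of $A$. So the SSE value of the query is at least $-v\ge-M$.

Targets outside $A$ give the defender at most $-M-1$. The returned SSE $\langle y,s\rangle$ therefore has $s\in A$ and $u_s(y)\le v$. Also $\hat u_t(y)\le u_s(y)$ for every $t$. There are three cases.

- If $t\in A$, then $u_t(y)\le v\le\phi_t(w)$, so $d_t(y)\ge w$.
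- If $t\in B$, then $\Lambda(w-d_t(y))\le2M$, so $d_t(y)\ge w-\rho$.
- If $t\in E$, then $u_t(y)\le u_s(y)-\delta$, so $t\notin\Gamma^\delta(y)$.

Hence $W^\delta(y)\ge w-\rho$. ∎

Bisection on $w$ would now use $O(n^2\log(nM))$ calls. The following version of the bound of Gao et al. (1993) saves a factor of $n$. Our tests have only a one-sided guarantee, so we prove it in the appendix.

**Lemma 12.** *Suppose we are given $N\ge1$ candidates, an interval $[\ell,h)$, an integer $L\ge1$, and a pass/fail test of a candidate at a level. There is a polynomial-time algorithm that always makes at most $5N+2L$ tests and has the following property. Let $w^*$ be the largest of $\ell$ and the levels at which a test passed. If $V\in[\ell,h)$ and some candidate passes at every level $w\le V$, then $w^*\ge V-2^{-L}(h-\ell)$.*

**Theorem 13.** *Consider a security game with arbitrary schedules, one attacker type, integer payoffs in $[-M,M]$, and $\delta\in\{1,\dots,M\}$. An exact $\delta$-RSE can be computed deterministically in polynomial time with $O(n\log(nM))$ calls to a single-type SSE oracle for the same schedules.*

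*Proof.* The *critical levels* are $-M$, $M+1$, and every point between them at which two distinct functions among the $\phi_t$ and $\phi_t+\delta$ meet. There are $O(n^2)$ of them.

Say that a level $w$ *passes* if $\mathrm{Test}(\pi,w)$ passes for some $\pi\in\Pi(w)$. Checking a level costs at most $2n$ calls. By Lemmas 9–11, every $w\le V^\delta$ passes. In particular $-M$ passes. The level $M+1$ fails because $W^\delta\le M$. The algorithm has three steps.

1. Bisect the sorted list of critical levels, keeping a passing lower end and a failing upper end. After $O(n\log n)$ calls, the ends are consecutive critical levels $\ell<h$. We then know that $V^\delta<h$, and we hold a strategy with $W^\delta\ge\ell-\rho$.
2. Run the algorithm of Lemma 12 on $[\ell,h)$, with candidates $\Pi((\ell+h)/2)$ and $L=\lceil\log_2((2M+1)/\rho)\rceil$. This takes $O(n\log(nM))$ calls.
3. Among all strategies returned by the oracle, take one, $y$, with the largest $W^\delta(y)$. Apply Lemma 9 to it.

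Since $2\rho<1/H^2$, it suffices to prove $W^\delta(y)\ge V^\delta-2\rho$. If $V^\delta\le\ell$, Step 1 already gives this.

Otherwise $V^\delta\in(\ell,h)$. No critical level lies in this open interval, so $\Pi(V^\delta)=\Pi((\ell+h)/2)$. By Lemma 10, an optimal strategy realizes $(\pi^*,V^\delta)$ for some candidate $\pi^*$. It then realizes $(\pi^*,w)$ for all $w\le V^\delta$, so $\pi^*$ passes at all these levels by Lemma 11. Lemma 12 gives $w^*\ge V^\delta-\rho$. Hence $W^\delta(y)\ge w^*-\rho\ge V^\delta-2\rho$.

All levels used have polynomial bit length, so the algorithm runs in polynomial time. ∎

Thus every class of schedules with a polynomial-time single-type SSE algorithm also has one for the $\delta$-RSE. Examples are explicitly listed joint schedules (Conitzer and Sandholm 2006) and heterogeneous resources with singleton schedules (Korzhyk, Conitzer, and Parr 2010).

### 6.2 A Lower Bound on the Number of Calls

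**Theorem 14.** *For every $n\ge3$ there are integer payoffs and an integer $\delta>0$, all bounded by $2n$ in absolute value, with the following property. Any deterministic black-box algorithm that computes a $\delta$-RSE for every $J$, using any single-type SSE oracle for $J$, makes at least $(n-2)/2$ calls in the worst case. This holds even for one resource with at most $n+1$ schedules.*

*Proof.* Let $T=\{0,1,\dots,n-1\}$, $r=n-2$ and $\delta=2r+2$. The payoffs are
$$u_0=\delta-2rc_0,\quad d_0=c_0,\qquad u_t=2-t-rc_t,\quad d_t=rc_t-t\quad(t\ge1).$$
Target $0$ is always the unique best response, and $d_0\ge0$. Hence $W^\delta(x)\ge0$ if and only if
$$rc_t\ge\min\{t,\ 2rc_0+2-t\}\qquad\forall t\ge1.\tag{4}$$
Writing joint schedules as sets, with $\emptyset$ for an idle resource, define
$$J_0=\{\emptyset,T\}\cup\{T\setminus\{s\}:s\ge1\},\qquad J_i=J_0\cup\{\{i\}\}\quad(1\le i\le r).$$

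*Under $J_0$, every strategy has $W^\delta<0$.* Here $c_t\le c_0$ for all $t$. The target $t=\lfloor rc_0\rfloor+1\le n-1$ satisfies $t-2<rc_0<t$. Both terms of the minimum in (4) then exceed $rc_0\ge rc_t$.

*Under $J_i$ with $i\ge1$, we have $V^\delta\ge0$.* Play $T$ with probability $(i-1)/r$ and $\{i\}$ otherwise. Then $c_i=1$, and $rc_t=i-1$ for all $t\ne i$. Condition (4) holds through its first term for $t\le i$, and through its second for $t>i$.

*For any query, an SSE under $J_0$ is also an SSE under $J_i$ for all but at most two values of $i\ge1$.* Let $\hat u_t(z)$ be the query's attacker payoff at target $t$ with coverage $z$. The SSE value is determined by the sets
$$C_s(J)=\{c_s(x):x\in\Delta(J),\ s\text{ is a best response to }x\}.$$
Since $J_0\subseteq J_i$, it suffices to show that these sets agree.

For $s\ge1$, any strategy can be replaced by the mixture of $T$ and $T\setminus\{s\}$ with the same $c_s$. This fully covers every other target, so $s$ remains a best response. Thus $C_s(J_i)=C_s(J_0)$.

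For $s=0$, consider the closed intervals $Z_t=\{z\in[0,1]:\hat u_t(z)\le\hat u_0(z)\}$, $t\ge1$. Mixtures of $\emptyset$ and $T$ give the first inclusion below. The last holds because $c_t\le c_0$ under $J_i$ for every $t\ne i$:
$$\bigcap_{t\ge1}Z_t\subseteq C_0(J_0)\subseteq C_0(J_i)\subseteq\bigcap_{t\ge1,\ t\ne i}Z_t .$$
A finite intersection of closed intervals equals the intersection of at most two of them. If $i$ is not one of these two indices, all four sets are equal. This proves the claim.

Suppose the algorithm makes fewer than $r/2$ calls on $J_0$. Then for some $i\in\{1,\dots,r\}$, every answer it received is also valid under $J_i$. Given these answers under $J_i$, it returns the same strategy, which is supported on $J_0$. That strategy has $W^\delta<0\le V^\delta$, a contradiction. ∎

## 7 Conclusion

For arbitrary schedules and any number of attacker types, ISE and SSE reduce to each other with one call and one linear program, without loss in approximation. For one type with a positive tolerance, an exact robust equilibrium still reduces to SSE. The worst-case number of deterministic black-box calls then lies between $\Omega(n)$ and $O(n\log(nM))$. We leave open this logarithmic gap and the case of positive tolerance with many types. The exact reductions need high-precision arithmetic, and we have not evaluated them experimentally.

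## Appendix

### Proof of Lemma 3

As in Guo et al. (2019), the estimate comes from Cramer's rule. We keep one common denominator for all coordinates.

Let $(x,z)$ be a vertex. If $x$ had more than $n+1$ positive coordinates, some nonzero direction supported on them would preserve both $c(x)$ and $\sum_jx_j$. Small moves in both senses would stay in the polytope, which is impossible at a vertex.

After deleting the zero coordinates of $x$, the vertex is therefore the unique solution of a square system of order at most $n+2$. The matrix has integer entries of absolute value at most $4M$, and the right-hand side consists of multiples of $1/D$. Let $m$ be the absolute value of the determinant. Then
$$1\le m\le(n+2)!\,(4M)^{n+2}\le H .$$
By Cramer's rule, $z$ and all $x_j$ are multiples of $1/(Dm)$. So are all $u^k_t(x)$ and $d^k_t(x)$, because the slopes are integers. Each $F_\tau(x)$ is then a multiple of $1/(D^2m)$. Take $q=D^2m$. ∎

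### Proof of Lemma 12

Maintain a set of *live* candidates and a chain of intervals $I_0\supset I_1\supset\dots\supset I_m$, each a half of its predecessor. The intervals $I_1,\dots,I_m$ are labelled by distinct live candidates. Initially every candidate is live, $m=0$ and $I_0=[\ell,h)$. Until $I_0$ has length $2^{-L}(h-\ell)$, perform the first applicable step below.

- **Shift.** If every live candidate is a label, delete $I_0$, remove the label from $I_1$, and renumber the chain.
- **Pop.** Pick a live candidate $i$ that is not a label. If $m\ge1$ and $i$ passes at the right endpoint of $I_m$, delete $I_m$ and remove its label from the live set.
- **Push.** Test this same $i$ at the midpoint of $I_m$. Append the right half if it passes and the left half if it fails. Label the new interval $i$.

*Number of tests.* A pop leaves the tested candidate live, so the live set is never empty and there are fewer than $N$ pops. There are at most $L$ shifts, and $m\le N$ at all times. So there are at most $2N+L$ pushes. A pop costs one test and a push at most two, for a total of at most $5N+2L$. Every tested level arises from at most $N+L$ halvings of $[\ell,h)$.

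*Correctness.* The current $w^*$ is always at least the left endpoint of every interval in the chain. Let $i^*$ pass at every level $w\le V$. If $w^*\ge V$ at any time, we are done. Otherwise the following statements hold throughout:

- $i^*$ is live;
- $V$ is below the right endpoint of $I_0$;
- $V$ is below the right endpoint of the interval labelled $i^*$, if there is one.

They hold initially. When a push uses the label $i^*$, either $i^*$ has failed at the new right endpoint or that endpoint is the right endpoint of $I_0$. In both cases it exceeds $V$. A pop cannot remove $i^*$, because that would require a pass at a level above $V$. At a shift, $i^*$ labels an interval contained in $I_1$, so the right endpoint of $I_1$ exceeds $V$.

At termination, $V$ is below the right endpoint of $I_0$ and $w^*$ is at least its left endpoint. Hence $w^*\ge V-2^{-L}(h-\ell)$. ∎
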